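# Choosing the Lagrange Multiplier in the SQP Newton Method When It Is Not Unique

Claude

*Autonomous unpublished manuscript*

## Abstract

Cores and Tapia proved that a class of multiplier estimates makes the SQP-Newton method q-quadratically convergent in $x$ for equality constraints with independent gradients. We extend their theorem to problems with nonunique multipliers, changing nothing in the subproblem except the multiplier in the Hessian.

We consider constraints $h(x)\in K$ with $K$ closed, convex and $C^2$-cone reducible. This covers nonlinear, second-order cone and semidefinite programs. We assume that the second derivatives are Lipschitz at the solution, that the multiplier set is nonempty and bounded, and that second-order sufficiency holds at each multiplier. We prove that near the solution there is always a multiplier that the subproblem reproduces. With this choice, and localized subproblem solutions, the method is locally q-superlinearly convergent in $x$. If the multiplier set has a Hölder error bound with exponent $\theta$, the q-order is at least $2/(2-\theta)$. In general no multiplier choice improves this exponent in the one-step estimate.

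For nonlinear programs satisfying these assumptions the rate is q-quadratic, with no constant rank or strict complementarity condition, and an explicit multiplier formula attains it. In this case the second-order assumption is also necessary for a one-step superlinear estimate with bounded Hessians that are uniformly positive on the critical cone.

**Keywords:** Successive quadratic programming, Lagrange multiplier estimate, degenerate constraints, semidefinite programming, quadratic convergence.

**AMS subject classifications:** 65K05, 49M15, 90C55.

## 1 Introduction

An iteration of the SQP-Newton method minimizes a quadratic model over the linearized constraints. Its one free ingredient is the multiplier at which the Hessian of the Lagrangian is evaluated. Cores and Tapia [6] proposed using this freedom to make the method more robust. Their main result [6, Theorem 7.1] treats equality constraints under linear independence and second-order sufficiency. It gives q-quadratic convergence in $x$ for every estimate $U(x)+C(x)h(x)$ with $C$ diagonal and bounded and $\|U(x)-\lambda_*\|=O(\|x-x_*\|)$.

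The general convergence theorems for the ordinary subproblem also assume a unique multiplier. See Bonnans [3] for inequality constraints, and Mohammadi, Mordukhovich and Sarabi [16] for nonpolyhedral constraints, where calmness of the multiplier mapping is assumed as well. Wright [17] showed that convergence can be merely linear without uniqueness, and in [18] traced the loss to changes of the multiplier between iterations. The work closest to ours is that of Fischer [10]. He keeps the ordinary subproblem, recomputes the multiplier from an auxiliary quadratic program, and obtains a q-quadratic primal-dual rate with nonunique multipliers. Besides the Mangasarian-Fromovitz condition and second-order sufficiency, his hypotheses include a constant rank condition.

A second line of work changes the subproblem. Stabilized SQP [17] relaxes the linearized constraints. For nonlinear programs it converges quadratically near a multiplier satisfying second-order sufficiency, with no constraint qualification [9, 15]. Wu, Wang and Hu [20] recently obtained a q-quadratic primal rate for a corrected version. Hang and Sarabi [13] extend stabilized SQP to piecewise linear-quadratic problems and leave nonpolyhedral problems open.

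The objective of this work is to determine what the choice of multiplier alone can achieve. Assume Lipschitz second derivatives, a cone reducible constraint set, a nonempty bounded multiplier set, and second-order sufficiency at each multiplier. We prove the following local results.

- For nonlinear programs, an explicit multiplier formula gives q-quadratic convergence in $x$. This removes the independence assumed in [6], the uniqueness assumed in [3] and the constant rank assumed in [10].
- For second-order cone and semidefinite programs, an implicitly defined multiplier gives q-order greater than one, without uniqueness, calmness or strict complementarity. The rate is q-quadratic if some multiplier is strictly complementary. We know of no earlier superlinear theorem for the ordinary subproblem under these hypotheses.
- The exponent in our estimate is sharp. For nonlinear programs, the second-order assumption is necessary in the sense of Corollary 6.2.

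These results have three limitations. For nonlinear programs our hypotheses are stronger than those of stabilized SQP; Section 6 shows why this happens when the subproblem is kept. For equality constraints alone, a bounded multiplier set means independent gradients, and we recover the theorem of [6]. For nonpolyhedral constraints we prove that the multiplier exists and is defined by the data at the current iterate, but we give no finite procedure for computing it.

Section 2 states the assumptions. Section 3 introduces the multiplier and proves its existence. Section 4 gives the explicit formula. Section 5 contains the convergence theorems, and Section 6 the results on sharpness.

## 2 Preliminaries

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)\in K,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $K$ is closed and convex. We call (1) a *nonlinear program* if $K=\{z: z_i=0\ (i\in E),\ z_i\le0\ (i\in I)\}$ for a partition $E,I$ of the indices. The Lagrangian is $\ell(x,\lambda)=f(x)+h(x)^T\lambda$. The tangent and normal cones to $K$ at $z$ are $T(z)$ and $N(z)$, with $N(z)=\emptyset$ for $z\notin K$.

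Fix a feasible point $x_*$ and put

$$z_*=h(x_*),\quad J=\nabla h(x_*)^T,\quad G(\lambda)=\nabla_x\ell(x_*,\lambda),\quad W(\lambda)=\nabla_x^2\ell(x_*,\lambda).$$

The multiplier set and the critical cone are

$$\Lambda=\{\lambda\in N(z_*):G(\lambda)=0\},\qquad \mathcal C=\{u:Ju\in T(z_*),\ \nabla f(x_*)^Tu=0\}.$$

Our assumption on $K$ is $C^2$-cone reducibility.

**(A0)** There are a closed convex cone $Q$ and a $C^2$ map $\Xi$, with $\Xi(z_*)=0$ and surjective derivative at $z_*$, such that $K$ coincides with $\Xi^{-1}(Q)$ near $z_*$.

This holds for polyhedra, second-order cones, semidefinite cones and their products [4], [5, Section 3.4.4]. It gives $N(z)=\nabla\Xi(z)N_Q(\Xi(z))$ near $z_*$. For $\lambda=\nabla\Xi(z_*)\mu$ we write $\Sigma(\lambda)=\sum_i\mu_i\nabla^2\Xi_i(z_*)$. For polyhedral $K$ we take $\Xi(z)=z-z_*$, so that $\Sigma=0$.

**(A1)** $f$ and $h$ are $C^2$ near $x_*$, and their second derivatives are Lipschitz at $x_*$.

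**(A2)** $\Lambda$ is nonempty and bounded.

**(A3)** $u^TW(\lambda)u+(Ju)^T\Sigma(\lambda)Ju>0$ for all $\lambda\in\Lambda$ and all nonzero $u\in\mathcal C$.

At a local minimizer, (A2) is equivalent to Robinson's constraint qualification, which for nonlinear programs is the Mangasarian-Fromovitz condition [5]. Condition (A3) is the usual second-order sufficient condition, imposed at each multiplier. For $K=\{0\}$, (A1)–(A3) are the assumptions of [6].

The order of convergence depends on the exponent $\theta\in(0,1]$ in the following error bound.

**(H$_\theta$)** There is $\kappa$ such that $\operatorname{dist}(\lambda,\Lambda)\le\kappa\|G(\lambda)\|^\theta$ for all $\lambda\in N(z_*)$ with $\operatorname{dist}(\lambda,\Lambda)\le1$.

Under (A2), this bound is known to hold in three cases:

- with $\theta=1$, and on all of $N(z_*)$, if $K$ is polyhedral (Hoffman's bound [14]);
- with $\theta=1$ if some multiplier is strictly complementary, that is, lies in the relative interior of $N(z_*)$ [1, Corollary 3];
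- with some $\theta>0$ if $K$ is semialgebraic (Łojasiewicz's inequality [2, Corollary 2.6.7]).

Given $x$ and a multiplier estimate $\lambda$, the SQP-Newton subproblem is

$$\begin{aligned}&\text{minimize}&&q(d)=\nabla f(x)^Td+\tfrac12d^T\nabla_x^2\ell(x,\lambda)d\\&\text{subject to}&&z(x,d):=h(x)+\nabla h(x)^Td\in K.\end{aligned}\tag{2}$$

It may be nonconvex, so distant solutions must be excluded, as in [3]. Fix a small radius $\Delta>0$. An *SQP step* is a minimizer of (2) over $\|d\|\le\Delta$. For polyhedral $K$ we also admit every stationary point of (2) with $\|d\|\le\Delta$. The bound will turn out to be inactive near $x_*$, so these minimizers are local solutions of (2) itself. The next iterate is $x+d$, and we disregard the trivial event that an iterate equals $x_*$.

Throughout, $\varepsilon=\|x-x_*\|$. With $y=x+d-x_*$ and $\lambda$ bounded, (A1) gives

$$\begin{aligned}\nabla_x\ell(x,\lambda)+\nabla_x^2\ell(x,\lambda)d&=G(\lambda)+W(\lambda)y+O(\varepsilon(\varepsilon+\|y\|)),\\ z(x,d)&=z_*+Jy+O(\varepsilon(\varepsilon+\|y\|)).\end{aligned}\tag{3}$$

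In arguments with sequences we omit the index.

**Lemma 2.1** *Assume (A0) and (A2).*

*(a) There is $\sigma>0$ such that $\|J^T\lambda\|\ge2\sigma\|\lambda\|$ for all $z$ near $z_*$ and all $\lambda\in N(z)$.*

*(b) Let $\lambda\in N(z)$, $z\to z_*$ and $G(\lambda)\to0$. Then $\operatorname{dist}(\lambda,\Lambda)\to0$ and $\operatorname{dist}(\lambda,N(z_*))=O(\|z-z_*\|)$. Under (H$_\theta$),*
$$\operatorname{dist}(\lambda,\Lambda)=O\big((\|G(\lambda)\|+\|z-z_*\|)^\theta\big).$$

*(c) Let $z,z'\in K$ tend to $z_*$, and let $\lambda\in N(z)$ tend to $\bar\lambda$. Then*
$$\lambda^T(z-z')\ge\tfrac12(z-z')^T\Sigma(\bar\lambda)(z-z')-o(\|z-z'\|^2).$$

**Proof.** The graph of $N$ is closed. If (a) failed, there would be a unit vector in $N(z_*)\cap\ker J^T$. It would be a recession direction of $\Lambda$, contrary to (A2).

In (b), $\lambda$ is bounded by (a), and its cluster points lie in $\Lambda$. Write $\lambda=\nabla\Xi(z)\mu$ with $\mu\in N_Q(\Xi(z))\subseteq N_Q(0)$. Then $\mu$ is bounded, and $\nabla\Xi(z_*)\mu\in N(z_*)$ is within $O(\|z-z_*\|)$ of $\lambda$. Applying (H$_\theta$) to this vector gives the last estimate.

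In (c), the same representation gives $\mu\to\bar\mu$ with $\bar\lambda=\nabla\Xi(z_*)\bar\mu$. Expand the inequality $\mu^T(\Xi(z')-\Xi(z))\le0$ to second order about $z$. $\square$

## 3 A Consistent Choice of the Lagrange Multiplier

When $\Lambda$ is not a singleton, the multiplier $\lambda_+$ returned by (2) can be far from the estimate $\lambda$ in its Hessian. The step then leaves a residual $(\nabla_x^2\ell(x,\lambda_+)-\nabla_x^2\ell(x,\lambda))d$, which is of first order in $d$. This is the obstacle identified in [18]. We remove it by asking that $\lambda_+=\lambda$, up to a fixed tolerance $M\ge0$.

**Definition** *The pair $(d,\lambda)$ is consistent at $x$ if $\|d\|\le\Delta$ and*

$$\lambda\in N(z(x,d)),\qquad\|\nabla_x\ell(x,\lambda)+\nabla_x^2\ell(x,\lambda)d\|\le M\|d\|^2.\tag{4}$$

*We then call $\lambda$ a consistent multiplier at $x$.*

For $M=0$, (4) says that $\lambda$ is a multiplier of the subproblem whose Hessian is evaluated at $\lambda$. The condition uses only function values and derivatives at $x$.

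We first need a stability estimate. It is related to the Lipschitz estimates of Hager and Gowda [12], but it requires no error bound for the multipliers. Put

$$R=2+\|\nabla f(x_*)\|/\sigma,\qquad\rho=1+\max_{\|\lambda\|\le R}\|W(\lambda)\|.$$

By Lemma 2.1(a), $\|\lambda\|\le R-2$ on $\Lambda$.

**Lemma 3.1 (Perturbation Lemma)** *Assume (A0)–(A3). There are $\delta,L>0$ with the following property. Suppose that*

$$G(\lambda)+(W(\lambda)+D)y=a,\qquad\lambda\in N(z_*+Jy+b),\tag{5}$$

*where $0\preceq D\preceq2\rho I$, $\|\lambda\|\le R$ and $\|y\|,\|a\|,\|b\|\le\delta$. Then*

$$\|y\|^2\le L\big(\|a\|^2+\|b\|^2+\|b\|\operatorname{dist}(\lambda,\Lambda)\big).\tag{6}$$

**Proof.** Otherwise there is a sequence of solutions of (5) with $0<r=\|y\|\to0$ and

$$a=o(r),\qquad b=o(r),\qquad\|b\|\operatorname{dist}(\lambda,\Lambda)=o(r^2).$$

By Lemma 2.1(b) we may assume that $\lambda\to\bar\lambda\in\Lambda$ and $y/r\to u$. Put $w=Jy+b$. Then $w/r\to Ju$, so $Ju\in T(z_*)$. The inequalities $\lambda^Tw\ge0\ge\bar\lambda^Tw$ give $\bar\lambda^TJu=0$, hence $\nabla f(x_*)^Tu=0$. Thus $u$ is a unit vector in $\mathcal C$.

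Let $\lambda'$ be the point of $\Lambda$ nearest to $\lambda$. Apply Lemma 2.1(c) to $\lambda\in N(z_*+w)$ and to $\lambda'\in N(z_*)$, and add the results:

$$(\lambda-\lambda')^Tw\ge w^T\Sigma(\bar\lambda)w-o(r^2).$$

Since $G(\lambda)=J^T(\lambda-\lambda')$ and $D\succeq0$, multiplying the equation in (5) by $y$ gives

$$(\lambda-\lambda')^Tw+y^TW(\lambda)y\le a^Ty+(\lambda-\lambda')^Tb=o(r^2).$$

Combine these inequalities and divide by $r^2$. In the limit, $u^TW(\bar\lambda)u+(Ju)^T\Sigma(\bar\lambda)Ju\le0$, contrary to (A3). $\square$

**Lemma 3.2** *Assume (A0)–(A3), fix $M\ge0$, and let $\Delta$ be sufficiently small. For $x$ near $x_*$, every consistent pair satisfies $\|\lambda\|\le R-1$. Uniformly over these pairs,*

$$\|x+d-x_*\|+\|G(\lambda)\|=o(\varepsilon).\tag{7}$$

*Under (H$_\theta$), the left side of (7) is $O(\varepsilon^{2/(2-\theta)})$. At $x=x_*$ it is zero.*

**Proof.** By (4),
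$$\|G(\lambda)\|\le O\big((1+\|\lambda\|)(\varepsilon+\Delta)\big)+M\Delta^2\le\sigma(1+\|\lambda\|)$$
for small $\varepsilon$ and $\Delta$. Lemma 2.1(a) then gives $\|\lambda\|\le R-1$.

Put $y=x+d-x_*$ and $t=\varepsilon+\|y\|\le2\varepsilon+\Delta$. By (3) and (4), the system (5) holds with $D=0$, $a=O(t^2)$ and $b=O(\varepsilon t)$. Hence (6) yields $t^2=O(\varepsilon^2+t^4+\varepsilon t)$. Since $t$ is small, it follows that $t=O(\varepsilon)$.

Therefore $a$ and $b$ are $O(\varepsilon^2)$, and

$$\|G(\lambda)\|+\|z(x,d)-z_*\|=O(\|y\|+\varepsilon^2),\qquad\|y\|^2=O\big(\varepsilon^4+\varepsilon^2\operatorname{dist}(\lambda,\Lambda)\big).\tag{8}$$

By Lemma 2.1(b), $\operatorname{dist}(\lambda,\Lambda)\to0$ as $\varepsilon\to0$. This proves (7).

Now assume (H$_\theta$). If $\|y\|\le\varepsilon^2$, the claim follows from (8). Otherwise Lemma 2.1(b) gives $\operatorname{dist}(\lambda,\Lambda)=O(\|y\|^\theta)$, and also $\varepsilon^4\le\varepsilon^2\|y\|^\theta$. Then (8) gives $\|y\|^{2-\theta}=O(\varepsilon^2)$. $\square$

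It remains to show that consistent multipliers exist. The multiplier of (2) need not be a single-valued function of the estimate $\lambda$, so we use the Brouwer degree, a standard tool for variational inequalities [8].

**Theorem 3.3** *Assume (A0)–(A3), and let $\Delta>0$ be sufficiently small. At every $x$ near $x_*$ there is a consistent pair with $M=0$.*

**Proof.** For $p=(d,\lambda)$ define

$$\mathcal M(p)=\{(G(\lambda),\ z-z_*-Jd):\ \lambda\in N(z)\}.$$

This operator is the sum of an affine map with skew-symmetric linear part and the subdifferential of the support function of $K$, acting on $\lambda$. It is therefore maximal monotone. By Minty's theorem its resolvent is everywhere defined and continuous. For a continuous map $P$, the solutions of $0\in\mathcal M(p)+P(p)$ are the zeros of

$$F_P(p)=p-(I+\rho^{-1}\mathcal M)^{-1}\big(p-\rho^{-1}P(p)\big).$$

System (4) with $M=0$ corresponds to

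$$P_x(p)=\big(\nabla_x\ell(x,\lambda)+\nabla_x^2\ell(x,\lambda)d-G(\lambda),\ \ z_*+Jd-z(x,d)\big).$$

Let $\Omega=\{p:\|d\|<\Delta,\ \|\lambda\|<R\}$, and fix $p_*=(0,\lambda_*)$ with $\lambda_*\in\Lambda$. We deform $P_x$ in three stages, with $t\in[0,1]$, and check that no zero lies on $\partial\Omega$.

First, move $x$ to $x_*$ along a segment. By Lemma 3.2, every zero in $\overline\Omega$ has $\|\lambda\|\le R-1$ and $\|d\|=O(\varepsilon)<\Delta$. This stage ends at $P(p)=(W(\lambda)d,0)$.

Second, take $P(p)=((W(\lambda)+D)d,\,0)$ with $D=t(\rho I-W(\lambda))$. Lemma 3.1 with $a=b=0$ shows that every zero in $\overline\Omega$ has $d=0$, and hence $\lambda\in\Lambda$.

Third, take $P(p)=\rho\,(d,\ t(\lambda-\lambda_*))$. Since $0\in\mathcal M(p_*)$, monotonicity gives $\|d\|^2+t\|\lambda-\lambda_*\|^2\le0$ at any zero. For $t>0$ the only zero is $p_*$.

At the end of the third stage $F_P(p)=p-p_*$, which has degree one on $\Omega$. By homotopy invariance, $F_{P_x}$ has a zero in $\Omega$. $\square$

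## 4 An Explicit Expression for the Multiplier

In this section (1) is a nonlinear program. We replace the bilinear system (4) by two convex quadratic programs and one linear system, with no further function evaluations.

**Algorithm 4.1** Given $x$, compute $U(x)$ as follows.

1. Let $\bar\lambda$ minimize $\|\nabla_x\ell(x,\lambda)\|^2+\sum_{i\in I}(\lambda_ih_i(x))^2$ subject to $\lambda_i\ge0$ for $i\in I$. With $\Pi$ the projection onto $K$, put
$$\eta=\|\nabla_x\ell(x,\bar\lambda)\|+\|h(x)-\Pi(h(x)+\bar\lambda)\|.$$
If $\eta=0$, then $x$ is stationary; stop.

2. Put $\mathcal A=E\cup\{i\in I:h_i(x)\ge-\sqrt\eta\}$, and reset $\bar\lambda_i=0$ for $i\notin\mathcal A$. With $H=\nabla_x^2\ell(x,\bar\lambda)$ and $A=\nabla h_{\mathcal A}(x)$, solve
$$\begin{pmatrix}H&A\\A^T&-\eta I\end{pmatrix}\begin{pmatrix}s\\\xi\end{pmatrix}=-\begin{pmatrix}\nabla_x\ell(x,\bar\lambda)\\h_{\mathcal A}(x)\end{pmatrix}.\tag{9}$$

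3. Let $U(x)$ be any Lagrange multiplier of the strictly convex program
$$\text{minimize }\ \nabla f(x)^Td+\frac1{2\eta}\|d-s\|^2\quad\text{subject to }\ z(x,d)\in K.\tag{10}$$

The first two steps use known devices: a least-squares multiplier in the style of Glad and Polak [11], the identification rule of Facchinei, Fischer and Kanzow [7], and the stabilized linear system of Wright [19]. The point $x+s$ is already quadratically accurate, but $s$ need not satisfy the linearized constraints. Step 3 turns $s$ into a multiplier for which the ordinary SQP step is equally accurate. For equality constraints, (10) with $s=0$ and $\eta=1$ gives the Miele-Cragg-Levy multiplier used in [6].

**Lemma 4.2** *Let (1) be a nonlinear program satisfying (A1)–(A3). For $x\ne x_*$ near $x_*$, Algorithm 4.1 is well defined. If $d_0$ solves (10), there is $\lambda_0\in\Lambda\cap N(z(x,d_0))$ such that*

$$\|x+d_0-x_*\|=O(\varepsilon^2),\qquad\|U(x)-\lambda_0\|=O(\varepsilon).$$

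**Proof.** *Step 1.* A convex quadratic program that is bounded below has a solution, so $\bar\lambda$ exists. Comparison with a point of $\Lambda$ shows that the optimal value is $O(\varepsilon^2)$. Thus $\bar\lambda_i=O(\varepsilon)$ for the constraints inactive at $x_*$.

Setting these components to zero gives $\tilde\lambda\in N(z_*)$ with $\nabla_x\ell(x,\tilde\lambda)=O(\varepsilon)$. By Lemma 2.1(a), $\tilde\lambda$ is bounded, so $G(\tilde\lambda)=O(\varepsilon)$. Hoffman's bound gives $\lambda_*\in\Lambda$, depending on $x$, with $\bar\lambda-\lambda_*=O(\varepsilon)$. In particular $\eta=O(\varepsilon)$.

Conversely, let $z=\Pi(h(x)+\bar\lambda)$ and $\lambda=\bar\lambda+h(x)-z\in N(z)$. Then $\operatorname{dist}(\lambda,\Lambda)=O(\varepsilon)$. Also (5) holds with $y=x-x_*$, $D=0$ and $a,b=O(\eta+\varepsilon^2)$. By (6), $\varepsilon^2=O(\varepsilon(\eta+\varepsilon^2))$, so $\varepsilon=O(\eta)$. Since $\eta$ and $\varepsilon$ are comparable, $\mathcal A$ is the active set at $x_*$ when $\varepsilon$ is small.

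*Step 2.* Consider any vectors satisfying
$$Hy+A\zeta=r_1,\qquad A^Ty-\eta\zeta=r_2,$$
and put $r=\|r_1\|+\|r_2\|$. Then $y^THy+\eta\|\zeta\|^2=r_1^Ty-r_2^T\zeta$. Multiplying by $\eta$, we obtain
$$\eta\|\zeta\|=O(\sqrt\eta\,\|y\|+r).$$

Let $A_*=\nabla h_{\mathcal A}(x_*)$. Both $A-A_*$ and $H-W(\lambda_*)$ are $O(\eta)$. Hence $W(\lambda_*)y+A_*\zeta$ and $A_*^Ty$ are both $O(\sqrt\eta\,\|y\|+r)$. The second estimate bounds the component of $y$ orthogonal to $\ker A_*^T$. The first, multiplied by the remaining component, bounds that component as well, because $W$ is positive definite on $\ker A_*^T\subseteq\mathcal C$ uniformly over the compact set $\Lambda$.

Thus $\|y\|=O(\sqrt\eta\,\|y\|+r)$, and so $\|y\|+\eta\|\zeta\|=O(r)$. In particular, the matrix in (9) is nonsingular.

Now take $y=x+s-x_*$ and $\zeta=\xi+(\bar\lambda-\lambda_*)_{\mathcal A}$. Then
$$r_1=H(x-x_*)-\nabla_x\ell(x,\lambda_*),\qquad r_2=A^T(x-x_*)-h_{\mathcal A}(x)-\eta(\bar\lambda-\lambda_*)_{\mathcal A}.$$
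Both are $O(\varepsilon^2)$. Therefore $x+s-x_*=O(\varepsilon^2)$.

*Step 3.* By Theorem 3.3 and Lemma 3.2, the feasible set of (10) contains a point of norm $O(\varepsilon)$. The solution $d_0$ is the projection of $s-\eta\nabla f(x)$ onto this polyhedron. So $d_0=O(\varepsilon)$, and a multiplier $U$ exists. With $v=(d_0-s)/\eta=O(1)$ and $z_0=z(x,d_0)$, we have

$$\nabla_x\ell(x,U)=-v,\qquad U\in N(z_0)\subseteq N(z_*),\qquad z_0-z_*=\eta\nabla h(x)^Tv+O(\varepsilon^2).$$

By Lemma 2.1(a), $U$ is bounded, so $G(U)=O(\|v\|+\varepsilon)$. Hoffman's bound gives $\lambda'\in\Lambda$ with $U-\lambda'=O(\|v\|+\varepsilon)$. Moreover $\nabla h(x)(U-\lambda')=-v+O(\varepsilon)$. Monotonicity of $N$ now yields

$$0\le(U-\lambda')^T(z_0-z_*)=-\eta\|v\|^2+O\big(\varepsilon^2(\|v\|+\varepsilon)\big).$$

Hence $v=O(\varepsilon)$. It follows that $x+d_0-x_*=O(\varepsilon^2)$ and $G(U)=O(\varepsilon)$.

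Finally, $N(z_0)$ is one of finitely many polyhedral cones $F\subseteq N(z_*)$. If $F\cap\Lambda=\emptyset$, the polyhedron $G(F)$ is at a positive distance from zero. So $N(z_0)$ meets $\Lambda$ for small $\varepsilon$. Hoffman's bound for the system $\lambda\in N(z_0)$, $G(\lambda)=0$ gives the required $\lambda_0$. $\square$

## 5 Local and q-Quadratic Convergence

As in [6], we first analyze a general multiplier estimate. Closeness to $\Lambda$ is no longer enough. The estimate must also be close to a multiplier that is complementary to an accurate solution of the linearized constraints.

**Definition** *For $x\ne x_*$, the defect of the estimate $\lambda$ is*

$$\omega(x,\lambda)=\inf\big\{\|x+d_0-x_*\|+\|G(\lambda_0)\|+\varepsilon\|\lambda-\lambda_0\|:\ d_0\in\mathbb R^n,\ \lambda_0\in N(z(x,d_0))\big\}.$$

**Theorem 5.1** *Assume (A0)–(A3). There are $\delta,L>0$ such that, whenever $0<2\varepsilon\le\Delta\le\delta$ and $\omega(x,\lambda)\le\delta\varepsilon$, an SQP step exists, and every SQP step satisfies*

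$$\|x+d-x_*\|\le L\big(\omega(x,\lambda)+\varepsilon^2\big).\tag{11}$$

**Proof.** Put $\beta=\omega(x,\lambda)+\varepsilon^2$. Choose $(d_0,\lambda_0)$ for which the expression defining $\omega$ is at most $\beta$. For $\delta\le1/2$ we have $\|d_0\|\le2\varepsilon\le\Delta$. So an SQP step exists by compactness.

Suppose that no $\delta,L$ give (11). Then there is a sequence of such data and of SQP steps $d$ with
$$\Delta\to0,\qquad\beta/\varepsilon\to0,\qquad\|x+d-x_*\|/\beta\to\infty.$$
Put $v=d-d_0$ and $r=\|v\|$. Then $r\to0$ and $\beta=o(r)$. By Lemma 2.1(b) we may assume that $\lambda_0\to\bar\lambda\in\Lambda$ and $v/r\to u$. Since $\|\lambda-\lambda_0\|\le\beta/\varepsilon$, the matrix $B=\nabla_x^2\ell(x,\lambda)$ tends to $W(\bar\lambda)$.

Let $z=z(x,d)$, $z_0=z(x,d_0)$ and $a=\nabla_x\ell(x,\lambda_0)+Bd_0$. We have $(B-\nabla_x^2\ell(x,\lambda_0))d_0=O(\beta)$. By (3), therefore, $a$ and $z_0-z_*$ are $O(\beta)=o(r)$. In particular $(z-z_*)/r\to Ju$, so $Ju\in T(z_*)$.

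If $d$ is a minimizer, then $q(d)\le q(d_0)$. If $d$ is a stationary point, then $\nabla q(d)^Tv\le0$. Since $\nabla q(d_0)=a-\nabla h(x)\lambda_0$, we obtain

$$\lambda_0^T(z_0-z)+\gamma\,v^TBv\le-a^Tv=o(r^2),\tag{12}$$

with $\gamma=1/2$ in the first case and $\gamma=1$ in the second. Passing to a subsequence, we may take $\gamma$ constant.

The first term in (12) is nonnegative because $\lambda_0\in N(z_0)$. Dividing by $r$ gives $\bar\lambda^TJu=0$, so $u$ is a unit vector in $\mathcal C$. Dividing by $r^2$ and using Lemma 2.1(c) gives

$$\tfrac12(Ju)^T\Sigma(\bar\lambda)Ju+\gamma\,u^TW(\bar\lambda)u\le0.$$

The value $\gamma=1$ occurs only for polyhedral $K$, where $\Sigma=0$. In both cases (A3) is contradicted. $\square$

Theorem 5.1 contains [6, Theorem 7.1]. For $K=\{0\}$, take $\lambda_0=\lambda_*$, and let $d_0$ be the solution of the linearized constraints nearest to $x_*-x$. Full rank gives $x+d_0-x_*=O(\varepsilon^2)$. Every estimate within $O(\varepsilon)$ of $\lambda_*$ therefore has defect $O(\varepsilon^2)$.

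We now state the main result.

**Theorem 5.2** *Assume (A0)–(A3). Fix $M\ge0$ and a sufficiently small $\Delta>0$. For every $x_0$ sufficiently close to $x_*$, the SQP-Newton method with consistent multipliers is well defined. For any selection of these multipliers and of the SQP steps, $x_k\to x_*$ q-superlinearly. If (H$_\theta$) holds, there is a constant $L$ such that*

$$\|x_{k+1}-x_*\|\le L\|x_k-x_*\|^{2/(2-\theta)}\qquad\text{for all }k\ge0.\tag{13}$$

**Proof.** By Theorem 3.3, a consistent pair exists at each $x$ near $x_*$. Use this pair as $(d_0,\lambda_0)$ in the definition of the defect. Lemma 3.2 gives $\omega=o(\varepsilon)$ uniformly, and $\omega=O(\varepsilon^{2/(2-\theta)})$ under (H$_\theta$). By Theorem 5.1 the new error obeys the same bounds. On a small ball about $x_*$ each step at least halves the error, so the iterates remain in the ball and converge. $\square$

**Corollary 5.3** *Let (1) be a nonlinear program satisfying (A1)–(A3), and let $\Delta$ be sufficiently small. The SQP-Newton method, with consistent multipliers or with the multiplier of Algorithm 4.1, is locally q-quadratically convergent in $x$.*

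**Proof.** For consistent multipliers, apply Theorem 5.2 with $\theta=1$. For Algorithm 4.1, Lemma 4.2 gives $\omega(x,U(x))=O(\varepsilon^2)$, and Theorem 5.1 applies. $\square$

**Corollary 5.4** *Let $K$ be a product of polyhedra, second-order cones and semidefinite cones. Assume (A1)–(A3), and let $\Delta$ be sufficiently small. The SQP-Newton method with consistent multipliers converges locally in $x$ with q-order greater than one. If some element of $\Lambda$ is strictly complementary, the convergence is q-quadratic.*

**Proof.** The set $K$ satisfies (A0) and is semialgebraic. Apply Theorem 5.2 with the values of $\theta$ listed in Section 2. $\square$

## 6 Sharpness of the Results

We first identify the multiplier behind any fast SQP step. In the limit it has the least curvature in the direction of the current error.

**Theorem 6.1** *Assume (A0)–(A2). Let $u$ be a unit vector, let $x_t=x_*+tu$ with $t\downarrow0$, and let $B_t$ be bounded symmetric matrices. Suppose that*

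$$\nabla_x\ell(x_t,\lambda_t)+B_td_t=0,\qquad\lambda_t\in N(z(x_t,d_t)),\qquad x_t+d_t-x_*=o(t).\tag{14}$$

*Put $m(u)=\min_{\lambda\in\Lambda}u^TW(\lambda)u$. Then $u^TW(\lambda_t)u\to m(u)$. If $u\in\mathcal C$, then also $\limsup u^TB_tu\le m(u)$.*

**Proof.** By Lemma 2.1(a) and (b), $\lambda_t$ is bounded and $\operatorname{dist}(\lambda_t,\Lambda)\to0$. Hence $\liminf u^TW(\lambda_t)u\ge m(u)$.

Put $y=x_t+d_t-x_*$ and $z=z(x_t,d_t)$. Taylor expansion gives
$$z-z_*=\nabla h(x_t)^Ty-\tfrac12t^2h''(x_*)[u,u]+O(t^3).$$
For any $\lambda\in\Lambda$,
$$\nabla h(x_t)(\lambda_t-\lambda)=-B_td_t-\nabla_x\ell(x_t,\lambda)=O(t).$$
Since $y=o(t)$, monotonicity of $N$ yields
$$0\le(\lambda_t-\lambda)^T(z-z_*)=-\tfrac12t^2u^T\big(W(\lambda_t)-W(\lambda)\big)u+o(t^2).$$
This proves the first assertion.

Let $u\in\mathcal C$. Multiplying the equation in (14) by $u$ gives
$$t\,u^TB_tu=\lambda_t^TJu+t\,u^TW(\lambda_t)u+o(t).$$
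Here $Ju\in T(z_*)$, and $\operatorname{dist}(\lambda_t,N(z_*))=O(\|z-z_*\|)=o(t)$ by Lemma 2.1(b). Thus $\lambda_t^TJu\le o(t)$, and the second assertion follows. $\square$

Cores and Tapia sought a Hessian that is positive definite and well conditioned on the tangent space and that preserves fast convergence. In the same spirit, call a family of symmetric matrices $B(x)$ *regular* if, for $x\neq x_*$ near $x_*$, it is bounded and $u^TB(x)u\ge\gamma\|u\|^2$ on $\mathcal C$ for a fixed $\gamma>0$.

**Corollary 6.2** *For a nonlinear program satisfying (A1) and (A2), the following statements are equivalent.*

*(i) Condition (A3) holds.*

*(ii) There is a multiplier formula $U$ such that $\nabla_x^2\ell(x,U(x))$ is regular and (2), with $\lambda=U(x)$, has a stationary point $d(x)$ with $x+d(x)-x_*=O(\varepsilon^2)$.*

*(iii) There is a regular family $B(x)$ such that (2), with Hessian $B(x)$, has a stationary point $d(x)$ with $x+d(x)-x_*=o(\varepsilon)$.*

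**Proof.** Assume (i), and take $U$ from Algorithm 4.1. The estimate in (ii) follows from Lemma 4.2 and Theorem 5.1. Regularity follows from (A3), since $\Lambda$ is compact and $\operatorname{dist}(U(x),\Lambda)\to0$. Clearly (ii) implies (iii).

Assume (iii). The constraints of (2) are linear, so its stationary points have multipliers. Theorem 6.1 gives $m(u)\ge\gamma$ for every unit vector $u\in\mathcal C$, which is (i). $\square$

Thus, under (A1) and (A2), if any regular choice of Hessian gives a one-step superlinear estimate for a nonlinear program, then a choice of multiplier gives a quadratic one. Three examples show the remaining limits.

**Example 6.3 (Convergent multiplier formulas can fail.)** Consider
$$\text{minimize }x_3\quad\text{subject to }\ x_1^2+2x_2^2-x_3\le0,\quad2x_1^2+x_2^2-x_3\le0.$$
At $x_*=0$, $\Lambda$ is the unit simplex and (A1)–(A3) hold. The constant rank condition fails.

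Let $U$ be any formula with $U(x)\to\lambda_*\in\Lambda$ as $x\to0$, as is the case for the formulas in [6, Theorem 7.1]. By symmetry we may assume that $(\lambda_*)_2\ge1/2$. Then $\alpha=U_1+2U_2$ has a limit in $[3/2,2]$.

At $x=(t,0,x_3)$ near zero, the new iterate $y$ has $y_2=0$ and $y_3=O(t^2)$. Its first component minimizes
$$\max_{a\in\{1,2\}}a(2ty_1-t^2)+\alpha(y_1-t)^2.$$
Hence $y_1=t\min\{1-1/\alpha,\,1/2\}$. From such starting points with $t\neq0$, convergence is linear with limiting ratio at least $1/3$. Algorithm 4.1 gives q-quadratic convergence on the same problem.

**Example 6.4 (The exponent in (13) is sharp.)** We adapt [5, Example 4.54]. For $0<\theta<1$ let
$$K=\{z:z_1,z_2\ge0,\ z_1^{1-\theta}z_2^\theta\ge|z_3|\}.$$
For $\theta=1/2$ this is the cone of $2\times2$ semidefinite matrices. Take
$$f(x)=x_1+\tfrac12(x_2^2+x_3^2),\qquad h(x)=(x_1,x_2,x_3^2),\qquad x_*=0.$$
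Condition (A0) holds with $\Xi$ the identity. The cone $N(0)$ consists of the vectors $-\mu$ with $\mu_1,\mu_2\ge0$ and
$$\big(\mu_1/(1-\theta)\big)^{1-\theta}(\mu_2/\theta)^\theta\ge|\mu_3|.$$
Since $G(\lambda)=(1+\lambda_1,\lambda_2,0)$, we have $\Lambda=\{(-1,0,0)\}$, and (A1)–(A3) and (H$_\theta$) hold.

For every estimate $\lambda$, the Hessian is $\operatorname{diag}(0,1,1+2\lambda_3)$. Let $x=(0,0,t)$ with $t>0$ small, and let $y=x+d$ for any stationary point $d$ of (2). With $y_3$ held fixed, $(y_1,y_2)$ minimizes the convex function $y_1+y_2^2/2$ over the set
$$y_1,y_2\ge0,\qquad y_1^{1-\theta}y_2^\theta\ge|2ty_3-t^2|.$$
If $|y_3|\le t/4$, the right side is at least $t^2/2$. The minimizer then has $y_1=(1-\theta)y_2^2/\theta$, so
$$\big((1-\theta)/\theta\big)^{1-\theta}y_2^{2-\theta}\ge t^2/2.$$
If $|y_3|>t/4$, then $\|y\|>t/4$. In either case $\|y\|\ge c\,t^{2/(2-\theta)}$, with $c>0$ independent of $\lambda$. No multiplier choice, bounded or not, gives a one-step estimate with a larger exponent on a neighborhood of $x_*$.

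**Example 6.5 (Boundedness of $\Lambda$ cannot be omitted.)** Minimize $x^2$ subject to $x^3=0$. Here $\Lambda=\mathbb R$, and (A0), (A1) and (A3) hold. The linearized constraint forces $x_{k+1}=2x_k/3$ for every Hessian.

Our analysis is local, and we have made no numerical tests. An efficient way to compute consistent multipliers for nonpolyhedral cones remains to be found.
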